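# SPAN DESCENT: THE OPTIMAL ALIGNMENT LAW FOR SPECTRAL ZEROTH-ORDER UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orthogonalized zeroth-order (ZO) methods average Gaussian queries and take the matrix sign of the result. We determine how far their one-step guarantee under operator-norm smoothness can be improved, given $q$ exact directional derivatives of an $m\times r$ block with $m\ge r$. The optimal alignment with a gradient $S$ has the order of
$$\max\{\langle S,V\rangle:\ \|V\|_{\rm op}\le1,\ \|V\|_F^2\le q/m\}.$$
A convex program on the usual Gaussian queries attains this value within a factor of six. No adaptive method beats it by more than a constant factor on all gradients whose singular values lie within a fixed relative tolerance of those of $S$. The optimal constant tends to one when $r/m\to0$, $q\to\infty$, and the tolerance shrinks slowly enough. In contrast, for $m\ge2r$ and $q\ge r$, every function of the averaged estimate obeys a smaller worst-case law. The gap can reach order $(q/m)^{1/4}$ when $m\le q\le m(r-1)$. Finally, suppose the step uses only the answers and $\|S\|_F$. The worst-case descent factor is then at most $q/m$. For $r\ge2$ and $q\le m$, an adaptive method can attain this value exactly if and only if a real sums-of-squares formula of size $[q,r,m]$ exists.

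## 1 INTRODUCTION

ZO fine-tuning builds a weight update from a small number of loss evaluations (Malladi et al., 2023). In the limit of small perturbations, each evaluation returns one linear measurement $y_i=\langle S,R_i\rangle$ of a gradient $S\in\mathbb R^{m\times r}$. ZO-Muon (Lang et al., 2026) and AGOZO (Anonymous, 2026) draw Gaussian probes $R_i$, form $\widehat S=q^{-1}\sum_i y_iR_i$, and move along the polar factor $\mathrm{msign}(\widehat S)$.

The AGOZO paper quantifies this update. Let $s_1\ge s_2\ge\cdots$ be the singular values of $S$, and let $k=q/m$. For $m\ge16r$, its Theorem 4.1 bounds the expected alignment from below by a constant multiple of
$$\Lambda_k(S):=\sum_j s_j\min\Big\{1,\ \frac{s_j\sqrt k}{\|S\|_F}\Big\}.\tag{1}$$
It also compares polar and raw updates at fixed $q$, and it computes the cost of sharing queries between layers. These results concern one probe distribution and two ways of using the answers. We ask what the best choice of both can achieve.

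Our first result identifies the optimal law:
$$K_k(S):=\max\big\{\langle S,V\rangle:\ \|V\|_{\rm op}\le1,\ \|V\|_F^2\le k\big\}.\tag{2}$$
The two laws agree for $k\le1$. For larger budgets, a strong singular mode keeps adding noise to $\widehat S$ after it has been resolved, which explains the denominator in (1). The individual answers contain enough information to remove that noise. For the decay $s_j=j^{-3/4}$ used in the AGOZO paper's first figure, and $1\le k\le r$,
$$\Lambda_k(S)\asymp k^{1/6},\qquad K_k(S)\asymp k^{1/4}.$$
The loss occurs when the queries are averaged. No replacement for the matrix sign repairs it.

Our second result concerns exact constants. Suppose that every linear combination of the probes already has equal singular values. The update then needs no orthogonalization, and its descent factor is exactly $q/m$. Such probes correspond to Hurwitz's sums-of-squares formulas and do not always exist. An adaptive method can sometimes keep its update orthogonal without them, but we prove that it must then fall short on some gradient.

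**Contributions.** All results concern exact directional derivatives and one-step certificates.

1. For every shape, spectrum and budget, $K_{q/m}$ is the minimax alignment up to constants, over gradients within a fixed relative tolerance of that spectrum. A two-round method attains $(1-o(1))K_{q/m}$ when $r=o(m)$ (Section 4.1).
2. For $m\ge2r$ and $q\ge r$, every function of $\widehat S$ has worst-case alignment at most $6\Lambda_{q/m}$ (Section 4.2).
3. For $r\ge 2$, $q\le m$, and steps that use only the answers and $\|S\|_F$, we characterize exact attainment of the ceiling $q/m$ (Section 4.3).
4. For Gaussian gradients, effective query counts across layers sum to at most $q$ (Section 4.4).

Limitations are in Appendix A and earlier work is in Appendix B.

## 2 The Span Update

Throughout, $m\ge r$; otherwise, transpose. As in Anonymous (2026), the loss of one block has an upper model
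$$f(-U)\le f(0)-\langle S,U\rangle+\tfrac{L_*}{2}\|U\|_{\rm op}^2.$$
The *effective alignment* of a random direction $U$ is
$$\mathcal A(S):=\frac{(\mathbb E\langle S,U\rangle)_+}{\sqrt{\mathbb E\|U\|_{\rm op}^2}},$$
taken to be zero if the denominator is zero or infinite. The best deterministic step size certifies an expected decrease of $\mathcal A(S)^2/(2L_*)$.

Let $E$ be the span of the probes. The upper model is known on all of $E$, because $\langle S,\sum_i a_iR_i\rangle=\sum_i a_iy_i$. The *span update* optimizes it there:
$$U^\star\in\arg\max_{U\in E}\ \big\{2\langle S,U\rangle-\|U\|_{\rm op}^2\big\}.\tag{3}$$
This is a convex problem in $q$ coefficients. Ties are broken by the smallest Frobenius norm.

Put $\Phi=\max\{\langle S,U\rangle:U\in E,\ \|U\|_{\rm op}\le1\}$. Optimizing the scale in (3) gives $\|U^\star\|_{\rm op}=\Phi$ and $\langle S,U^\star\rangle=\Phi^2$. Hence
$$\mathcal A(S)^2=\mathbb E\Phi^2.\tag{4}$$
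The step size is always $1/L_*$. To bound $\Phi$ from below, it suffices to exhibit one good element of $E$, and that element may depend on $S$.

## 3 Geometric Foundations

The quantity (2) is the $K$-functional between the nuclear and Frobenius norms. Von Neumann's trace inequality and convex duality give
$$K_k(S)=\max_{0\le x_j\le1,\ \sum x_j^2\le k}\ \sum_j s_jx_j=\min_{S=S'+S''}\big\{\|S'\|_*+\sqrt k\,\|S''\|_F\big\}.\tag{5}$$
It is monotone in the singular values, and $K_{ak}\le\sqrt a\,K_k$ for $a\ge1$. For $k\le1$ it equals $\sqrt k\,\|S\|_F$.

Set $s_j=0$ for $j>r$. For a positive integer $\ell\ge k$, choosing $x_j$ proportional to $\min\{s_j,s_\ell\}$ gives
$$K_k(S)^2\ge k\Big(\ell s_\ell^2+\sum_{j>\ell}s_j^2\Big).\tag{6}$$
For integer $k$, (5) and (6) recover a classical estimate (Holmstedt, 1970): within a factor of two,
$$K_k(S)\asymp\sum_{j\le k}s_j+\sqrt k\Big(\sum_{j>k}s_j^2\Big)^{1/2}.$$

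**Proposition 3.1 (Gap between the laws).** *For $S\ne0$ and $k\ge1$,*
$$\Lambda_k(S)\le K_k(S)\le(1+k^{1/4})\Lambda_k(S).$$
*If also $k\le r-1$, the spectrum*
$$s_1=1,\qquad s_2=\cdots=s_r=k^{-1/4}(r-1)^{-1/2}\tag{7}$$
*has $\Lambda_k\le2$ and $K_k\ge k^{1/4}$.*

*Proof.* The weights in (1) are feasible in (5), which gives the first inequality.

For the second, normalize $\|S\|_F=1$, so that $\Lambda_k\ge\sum_j s_j^2=1$. Let $a$ be the sum of the singular values above $k^{-1/2}$, and let $b^2$ be the sum of squares of the others. Then $\Lambda_k=a+\sqrt k\,b^2$, and
$$K_k\le a+\sqrt k\,b\le\Lambda_k+k^{1/4}\sqrt{\Lambda_k}\le(1+k^{1/4})\Lambda_k.$$

For (7), we have $\Lambda_k\le1+\sqrt k\sum_{j\ge2}s_j^2=2$. In (5), take $x_1=0$ and $x_j=\sqrt{k/(r-1)}$ for $j\ge2$. □

## 4 Main theoretical results

**Setting.** A *$q$-query scheme* has a random seed independent of $S$. It chooses each probe $R_i$ as a measurable function of the seed and the earlier answers, receives $\langle S,R_i\rangle$ exactly, and finally outputs $U$. There is no restriction on computation or precision. We assume $q\ge1$, and $C$ denotes a universal constant.

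### 4.1 The optimal alignment law

The span update attains (2), up to a constant, with the probes that AGOZO already uses.

**Theorem 4.1 (Gaussian probes).** *With $q$ independent standard Gaussian probes, the span update satisfies, for every $S$,*
$$\mathcal A(S)\ge\frac{K_{q/m}(S)}{1+\sqrt{r/m}+\sqrt{\min\{1,q/m\}}+3/\sqrt m}\ge\frac16K_{q/m}(S).$$

For the converse, fix a positive semidefinite $\Sigma\in\mathbb R^{r\times r}$ and $0<\delta<1$. Define
$$\mathcal N_\delta(\Sigma)=\{X\Sigma:\ X\in\mathbb R^{m\times r}\text{ has all singular values in }[1-\delta,1+\delta]\}.$$
Each singular value of a matrix in this class is within a factor $1\pm\delta$ of the corresponding singular value of $\Sigma$.

**Theorem 4.2 (Limit for adaptive schemes).** *Every $q$-query scheme, even one that knows $\Sigma$ and $\delta$, satisfies*
$$\inf_{S\in\mathcal N_\delta(\Sigma)}\mathcal A(S)\le C\sqrt{\log(4/\delta)}\;K_{q/m}(\Sigma).\tag{8}$$
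*If $\delta\ge2\sqrt{r/m}$ and $p:=1-2e^{-\delta^2m/8}>0$, then also*
$$\inf_{S\in\mathcal N_\delta(\Sigma)}\mathcal A(S)\le\frac{1+\delta}{\sqrt p}\,K_{(q+1)/m}(\Sigma).\tag{9}$$

For tall blocks, a second round of queries closes the remaining constant gap.

**Theorem 4.3 (Sharp constant).** *For every $\varepsilon>0$ there is $\beta>0$ with the following property. If $r\le\beta m$, then for every $q$ there is a two-round $q$-query scheme with*
$$\mathcal A(S)\ge(1-\varepsilon)K_{q/m}(S)\qquad\text{for all }S.$$

Appendices D and E prove these three theorems. At any fixed $\delta$, the minimax alignment over $\mathcal N_\delta(\Sigma)$ is therefore $\Theta(K_{q/m}(\Sigma))$. If $q\to\infty$, $\delta\to0$ and $\delta^2m/r\to\infty$, it is $(1+o(1))K_{q/m}(\Sigma)$, uniformly in $\Sigma$.

**What do activations add?** Consider a full layer gradient $G=QH^\top\in\mathbb R^{m\times n}$ with $n\le m$. Apply Theorem 4.2 with $r=n$, known activations $H=\Sigma$, and unknown upstream signal $Q=X$. Theorem 4.1 matches the resulting bound without using $H$. For these layers and a common $L_*$, knowing the activations improves the minimax certificate by at most a constant factor. This comparison does not cover wide layers, memory savings, or a smaller smoothness constant on the activation subspace.

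### 4.2 What can be recovered from the averaged estimate

One might try to improve (1) by truncating or shrinking the singular values of $\widehat S$. The next theorem covers every such rule.

**Theorem 4.4 (Cost of averaging).** *Let $m\ge2r$ and $q\ge r$, and let $\widehat S$ use independent standard Gaussian probes. Fix a nonzero positive semidefinite $\Sigma$, and let $U=\phi(\widehat S)$ for any measurable $\phi$, which may depend on $\Sigma$. Then some $S$ with $S^\top S=\Sigma^2$ satisfies*
$$\mathcal A(S)\le6\Lambda_{q/m}(S).$$
*If $\phi(OM)=O\phi(M)$ for all orthogonal $O$, the bound holds for every nonzero $S$.*

Appendix F gives the proof. The last statement includes the matrix sign and its Newton–Schulz approximations. It shows that the lower bound of Anonymous (2026) is also tight in the partially saturated range, a question left open in its Appendix I.3.

**Corollary 4.5.** *Let $m\ge2r$ and $m\le q\le m(r-1)$. On every gradient with spectrum (7), the span update has $\mathcal A\ge(q/m)^{1/4}/6$. With the same Gaussian probes, every function of $\widehat S$ has $\mathcal A\le12$ on some such gradient.*

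The descent certificates thus differ by order $\sqrt{q/m}$. By Proposition 3.1 and Theorem 4.2, this is the largest order by which the certificate based on (1) can be improved, in the minimax sense at fixed $\delta$.

### 4.3 The exact fixed-query optimum

To study exact constants, we make the scheme choose its own step length, and we tell it only $\|S\|_F$. Its worst-case *descent factor* is
$$\mathcal G:=\inf_{\|S\|_F=1}\mathbb E\big[2\langle S,U\rangle-\|U\|_{\rm op}^2\big].$$
The displacement $-U/L_*$ certifies a decrease of $\mathcal G/(2L_*)$.

A real *sums-of-squares formula of size $[q,r,m]$* is an identity
$$(a_1^2+\cdots+a_q^2)(b_1^2+\cdots+b_r^2)=z_1^2+\cdots+z_m^2$$
with real bilinear forms $z_i(a,b)$. Equivalently, it is a family $Q_1,\dots,Q_q\in\mathbb R^{m\times r}$ with
$$Q_i^\top Q_j+Q_j^\top Q_i=2\delta_{ij}I_r.\tag{10}$$

**Theorem 4.6 (Exact attainment).** *Let $2\le r\le m$ and $q\le m$. Every adaptive $q$-query scheme has $\mathcal G\le q/m$. Some scheme has $\mathcal G=q/m$ if and only if a real sums-of-squares formula of size $[q,r,m]$ exists. In that case one can use*
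$$R_i=OQ_i,\qquad U=\sum_i y_iR_i,\tag{11}$$
*with one Haar-distributed $O\in O(m)$.*

Appendix G gives the proof. For square blocks, the Hurwitz–Radon theorem (Shapiro, 2000) makes the condition explicit. Write $m=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. A formula of size $[q,m,m]$ exists exactly when $q\le8a+2^b$.

Formulas also exist when $qr\le m$, by using disjoint blocks of rows. They exist when $m\ge r+2^q$, by restricting a direct sum of formulas of size $[q,2^q,2^q]$. Hence (11) is eventually available when $q$ is fixed, $m\to\infty$, and $r/m\to\beta\in(0,1)$.

Table 1 compares the updates in that limit. Its first two rows are from Lemma G.1 of Anonymous (2026). There, $\kappa_q=(\mathbb E\chi_q)^2/q<1$, and $\mu_\beta<1$ is the limiting mean singular value of a standard Gaussian $m\times r$ matrix divided by $\sqrt m$.

**Table 1.** Limiting one-step certificates, in units of $q\|S\|_F^2/(2mL_*)$.

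| Update | Certificate | Ratio to raw at $q=4$, $\beta=1/16$ |
|---|---|---|
| Raw Gaussian | $(1+\sqrt\beta)^{-2}$ | $1$ |
| Polar Gaussian | $\kappa_q\mu_\beta^2$ | $1.359$ |
| Probes (11), optimal | $1$ | $1.5625$ |

**Why adaptivity needs an argument.** No formula of size $[3,6,6]$ exists. On $\mathbb R^6=\mathbb C\oplus\mathbb H$, let $J$ and $J'$ be left multiplication by $(i,\mathbf i)$ and $(i,-\frac12\mathbf i+\frac{\sqrt3}2\mathbf j)$. These are skew-symmetric orthogonal matrices with $\langle J,J'\rangle=0$.

Query $I$, then $J$, and then the normalization of $J'(y_1I+y_2J)$ to an orthogonal matrix. The three probes are mutually orthogonal, and $\sum_i y_iR_i$ always has equal singular values. This scheme attains $q/m$ on average over the unit sphere. Theorem 4.6 shows that no scheme attains it at every point.

### 4.4 Shared queries across layers

With shared queries, AGOZO gives layer $\ell$ an effective budget $\theta_\ell q$, where $\sum_\ell\theta_\ell=1$. A division of this kind is unavoidable.

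**Proposition 4.7.** *Let $S_\ell=Z_\ell\Sigma_\ell/\sqrt{m_\ell}$, with independent standard Gaussian $Z_\ell\in\mathbb R^{m_\ell\times r_\ell}$ and known diagonal $\Sigma_\ell\succeq0$. Suppose each query returns $\sum_\ell\langle S_\ell,R_\ell\rangle$. For every adaptive $q$-query scheme there are $q_\ell\ge0$ with $\sum_\ell q_\ell\le q$ such that*
$$\mathbb E\langle S_\ell,U_\ell\rangle\le K_{q_\ell/m_\ell}(\Sigma_\ell)\sqrt{\mathbb E\|U_\ell\|_{\rm op}^2}\qquad\text{for all }\ell.$$
*The expectations include the randomness of the gradients.*

*Proof.* Let $\bar Z_\ell$ be the posterior mean of $Z_\ell$, and set $q_\ell=\mathbb E\|\bar Z_\ell\|_F^2$. Lemma C.1 gives $\sum_\ell q_\ell\le q$.

Fix $\ell$. For column $\bar z_j$ of $\bar Z_\ell$, put $x_j^2=\mathbb E\|\bar z_j\|^2/m_\ell$. Jensen's inequality gives $x_j\le1$, and $\sum_jx_j^2=q_\ell/m_\ell$. Each column of $U_\ell$ has norm at most $\|U_\ell\|_{\rm op}$. Conditioning on the transcript and applying Cauchy–Schwarz gives
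$$\mathbb E\langle S_\ell,U_\ell\rangle\le\sum_j(\Sigma_\ell)_{jj}\,x_j\sqrt{\mathbb E\|U_\ell\|_{\rm op}^2}.$$
Now use (5). □

## 5 Conclusion

For one-step spectral descent with exact directional derivatives, the minimax value of $q$ queries is given by the $K$-functional at $q/m$. Gaussian probes attain this order when the update is optimized over their span. Averaging them first can lose a polynomial factor once $q$ exceeds $m$. For $q\le m$, only constants can be improved, and exact attainment of the ceiling is equivalent to Hurwitz's existence problem for sums of squares.

## A Limitations and Future Work

**Scope.** The results compare certificates from an upper model at one point. They do not bound multistep complexity or order the actual decreases on a given loss. We report no experiments. The polynomial separation needs $q\gg m$, far above the four queries per step in AGOZO's experiments. Solving (3) also costs more than averaging. At small budgets, the relevant improvement is (11).

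**Exactly prescribed spectra.** Theorem 4.2 needs a tolerance $\delta>0$. We do not know whether (8) holds with a universal constant at $\delta=0$. Theorem 4.4 needs no tolerance.

**Near attainment.** Theorem 4.6 decides whether the value $q/m$ is attained. When no formula exists, it gives no quantitative gap.

## B Related Work

**Orthogonalized ZO.** Lang et al. (2026) orthogonalize ZO estimates in a random subspace, and Chen & Ma (2026) use partial orthogonalization. The closest work is Anonymous (2026). We take from it the certificate, the law (1), and the Gaussian representation (12). Its upper bound on alignment applies to the polar estimator. Theorem 4.4 applies to every function of that estimator's input, and Theorem 4.2 applies to every adaptive scheme.

**Decoding the queries.** Lin et al. (2025) minimize a Euclidean upper model over the probe span. Rule (3) is the operator-norm version of their idea. Allen et al. (2026) combine spectral descent with low-rank recovery, in the tradition of Candès & Plan (2010). Their spectral guarantee assumes approximately low-rank gradients and enough queries to recover them. Theorem 4.1 needs neither assumption, and it gains from the part of the spectrum that cannot be recovered. Its witness resembles one step of the golfing scheme of Gross (2011).

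**Adaptive measurements.** Kacham & Woodruff (2023) prove tradeoffs between rounds and measurements for matrix recovery. Lemma C.1 is standard; recent versions appear in Amsel et al. (2025) and Xia & Yuan (2026). Lemma D.1 combines an information bound of the kind used in adaptive sensing (Arias-Castro et al., 2013) with the selection-bias inequality of Russo & Zou (2016).

**Spaces of scaled isometries.** Families (10) are classical (Shapiro, 2000). Their use to make all linear combinations orthogonal is familiar from space-time codes (Tarokh et al., 1999) and the noncommutative Grothendieck problem (Briët et al., 2015). The substance of Theorem 4.6 is that adaptive schemes cannot do without them.

## C Auxiliary Lemmas

For a standard Gaussian $Z\in\mathbb R^{m\times r}$, we have $\mathbb E\|Z\|_{\rm op}\le\sqrt m+\sqrt r$. With probability at least $1-2e^{-u^2/2}$, all its singular values lie in $\sqrt m\pm(\sqrt r+u)$ (Vershynin, 2012, Theorem 5.32 and Corollary 5.35). The Gaussian Poincaré inequality gives $\mathrm{Var}\,\|Z\|_{\rm op}\le1$.

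Let $V\ne0$ and $\bar V=V/\|V\|_F$. For standard Gaussian probes,
$$\widehat V:=\frac1q\sum_i\langle V,R_i\rangle R_i\ \overset d=\ \frac{\|V\|_F\sqrt T}{q}\big(Z+(\sqrt T-g)\bar V\big),\tag{12}$$
where $T\sim\chi_q^2$ is independent of $Z$, and $g=\langle Z,\bar V\rangle$. To see this, condition on the numbers $\langle\bar V,R_i\rangle$ and let $T$ be their sum of squares. The weighted sum of the components orthogonal to $\bar V$ is then Gaussian with variance $T$ in each direction.

Write $\bar U=U/\|U\|_{\rm op}$, with $\bar U=0$ if $U=0$. Cauchy–Schwarz gives
$$\mathcal A(S)^2\le\mathbb E\langle S,\bar U\rangle^2.\tag{13}$$

In a space of dimension $N$, we may take the first $N$ probes of any scheme to be orthonormal. Apply Gram–Schmidt, replacing each dependent probe by a new direction. The original answers remain computable, and probes after the $N$th are redundant. Let $P_i$ project onto the span of the first $i$ probes. Let $\mathcal F_i$ be generated by the seed and the first $i$ answers.

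**Lemma C.1.** *Suppose an adaptive scheme makes orthonormal queries to a random vector $X$ independent of its seed.*

*(a) If $X$ is standard Gaussian, the answers are independent standard Gaussians, independent of the seed. Given $\mathcal F_i$, the vector $X-P_iX$ is standard Gaussian in $\ker P_i$.*

*(b) If $X$ is uniform on the unit sphere, then given $\mathcal F_i$, the vector $X-P_iX$ is uniform on the sphere of radius $(1-\|P_iX\|^2)^{1/2}$ in $\ker P_i$. The later answers have the joint law of coordinates of a uniform point on that sphere.*

*Proof.* Use induction on $i$. The next probe is fixed given $\mathcal F_i$. By rotational invariance in $\ker P_i$, it can be treated as a coordinate vector. Conditioning on one coordinate leaves a Gaussian or spherical law in the others. □

## D Proof of the Optimal Alignment Law

### D.1 Proof of Theorem 4.1

Assume $S\ne0$, and let $V$ attain (2) for $k=q/m$. The matrix $\widehat V$ lies in the probe span and has mean $V$. By (4),
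$$K_k(S)=\mathbb E\langle S,\widehat V\rangle\le\mathbb E\big[\Phi\|\widehat V\|_{\rm op}\big]\le\mathcal A(S)\sqrt{\mathbb E\|\widehat V\|_{\rm op}^2}.$$
Equation (12) writes $\widehat V$ in law as
$$\frac{T-g\sqrt T}{q}\,V+\frac{\|V\|_F\sqrt T}{q}\,Z.$$
We have $\mathbb E(T-g\sqrt T)^2=q^2+3q$ and $\|V\|_{\rm op}^2\le\min\{1,k\}$. The first term therefore has mean squared operator norm at most $\min\{1,k\}+3/m$. Since $\|V\|_F^2\le q/m$, the second has root-mean-square operator norm at most $(\sqrt m+\sqrt r+1)/\sqrt m$. Minkowski's inequality completes the proof. □

### D.2 Proof of Theorem 4.2

A nearly square Gaussian matrix is badly conditioned. To cover every shape, we use a perturbed isometry.

**Lemma D.1.** *Let $O$ be uniform among $m\times r$ matrices with $O^\top O=I$. Let $X=O+\eta Z/\sqrt m$, where $Z$ is an independent standard Gaussian matrix and $0<\eta\le1/4$. If $P$ projects onto the span of $n$ adaptive queries to $X$, then*
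$$\mathbb E\|PX\|_F^2\le C\log(1/\eta)\,n/m.$$

*Proof.* We may assume that $n\le mr$ and that the probes are orthonormal. Let $\mathcal I$ be the mutual information between $O$ and the transcript, including the seed. Put $w=m\,\mathbb E\|PO\|_F^2/n$. We bound each of $w$ and $\mathcal I$ in terms of the other.

Realize $O$ as the polar factor of a standard Gaussian matrix $\Gamma$. It is independent of $\Gamma^\top\Gamma$, so $\mathbb E[\Gamma\mid O]=\mu O$ with $\mu=\mathbb E\|\Gamma\|_*/r$. A uniformly chosen singular value of $\Gamma$ has second moment $m$ and fourth moment $m(m+r+1)$. Hölder's inequality gives $\mu^2\ge m^2/(m+r+1)\ge m/3$. For a fixed rank-$n$ projector $P_0$, Jensen's inequality yields
$$\mathbb E\exp\big(m\|P_0O\|_F^2/12\big)\le\mathbb E\exp\big(\|P_0\Gamma\|_F^2/4\big)=2^{n/2}.$$
The Donsker–Varadhan inequality, relative to the product of the laws of $O$ and the transcript, now gives
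$$nw/12\le\mathcal I+\tfrac n2\log2.$$

Given $O$, the scheme is an adaptive scheme for $Z$. By Lemma C.1(a), answer $i$ equals $\langle O,R_i\rangle$ plus fresh $N(0,\eta^2/m)$ noise. The chain rule, the Gaussian maximum-entropy bound, and concavity give
$$\mathcal I\le\frac12\sum_{i=1}^n\log\Big(1+\frac{m\,\mathbb E\langle O,R_i\rangle^2}{\eta^2}\Big)\le\frac n2\log\Big(1+\frac w{\eta^2}\Big).$$
Consequently,
$$w\le6\log(2+2w/\eta^2)\le6\log(24/\eta^2)+6\log(1+w/12).$$
The last term is at most $w/2$, so $w\le12\log(24/\eta^2)$. Finally, $\mathbb E\|PZ\|_F^2=n$, and hence $\mathbb E\|PX\|_F^2\le2(w+\eta^2)n/m$. □

*Proof of Theorem 4.2.* Let $X$ be random, and let $\mathcal E$ be the event that its singular values lie in $[1-\delta,1+\delta]$. Suppose that every scheme making $q+1$ queries to $X$ satisfies $\mathbb E\|PX\|_F^2\le k'$.

Run the given scheme on $S=X\Sigma$. Each query to $S$ is a query to $X$. Choose $\Sigma=\Sigma'+\Sigma''$ attaining the minimum in (5) at $k'$, and append the query $\bar U\Sigma''^\top$ to $X$. This query has Frobenius norm at most $\|\Sigma''\|_F$. On $\mathcal E$, therefore,
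$$|\langle S,\bar U\rangle|\le(1+\delta)\|\Sigma'\|_*+\|PX\|_F\|\Sigma''\|_F.$$
Take the $L^2$ norm conditional on $\mathcal E$ and use (13):
$$\inf_{S\in\mathcal N_\delta(\Sigma)}\mathcal A(S)\le\frac{1+\delta}{\sqrt{\mathbb P(\mathcal E)}}\,K_{k'}(\Sigma).$$

For (8), take $X$ from Lemma D.1 with $\eta=\delta/4$. Markov's inequality gives $\|Z\|_{\rm op}\le4\sqrt m$ with probability at least $1/2$, so $\mathbb P(\mathcal E)\ge1/2$. We may take $k'=C\log(4/\delta)\,q/m$. Now use $K_{ak}\le\sqrt a\,K_k$.

For (9), take $X=Z/\sqrt m$. Lemma C.1(a) allows $k'=(q+1)/m$. The singular-value bound with $u=\delta\sqrt m/2$ gives $\mathbb P(\mathcal E)\ge p$. □

## E A Two-Round Scheme with the Sharp Constant

We prove Theorem 4.3 with $O(\varepsilon)$ in place of $\varepsilon$. All implied constants are universal. Take $\varepsilon$ small, $r\le\varepsilon^{12}m$, and $S\ne0$. In particular, $m\ge\varepsilon^{-12}$.

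If $q/m\le\varepsilon^2$, Theorem 4.1 suffices. For each real $k\ge\varepsilon^3$, we construct a scheme with at most $(1+C\varepsilon)km$ queries and alignment at least $(1-O(\varepsilon))K$, where $K=K_k(S)$. Taking $k=q/((1+C\varepsilon)m)$ then covers the remaining budgets.

**First round: locating the strong directions.** Put $\ell=\lceil k/\varepsilon^6\rceil$ and $p=\lceil\ell/\varepsilon^3\rceil$. Draw independent standard Gaussian matrices $\Gamma_1\in\mathbb R^{2\ell\times m}$ and $\Gamma_2\in\mathbb R^{p\times m}$. Query every entry of $\Gamma_1S$ and $Y=\Gamma_2S/\sqrt p$. This takes $(2\ell+p)r=O(\varepsilon^3km)$ queries.

Let $\Pi$ project onto the row space of $\Gamma_1S$, and let $h\le\min\{2\ell,r\}$ be its rank. The map $S$ is injective on the range of $\Pi$. Set
$$S_0=S(I-\Pi),\qquad \tau=\|S_0\|_F,\qquad\widehat\tau=\|Y(I-\Pi)\|_F.$$
If $2\ell>r$, then $S_0=0$ almost surely. Otherwise, Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $\ell\ge2$, states that
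$$\mathbb E\|S_0\|_{\rm op}\le\Big(1+\sqrt{\tfrac{\ell}{\ell-1}}\Big)s_{\ell+1}+\frac{e\sqrt{2\ell}}{\ell}\Big(\sum_{j>\ell}s_j^2\Big)^{1/2}.$$
By (6), the right side is $O(K/\sqrt{k\ell})=O(\varepsilon^3K/k)$. Thus, with probability $1-O(\varepsilon)$,
$$\|S_0\|_{\rm op}\le\frac{\varepsilon^2K}{k},\qquad\widehat\tau=(1\pm\varepsilon)\tau,\qquad\|Yv\|=(1\pm\varepsilon)\|Sv\|\ \ \text{for all }v\in\mathrm{range}\,\Pi.\tag{14}$$
The first bound uses Markov's inequality. The second uses $\mathbb E\widehat\tau^2=\tau^2$ and $\mathrm{Var}(\widehat\tau^2)\le2\tau^4/p$. The third is the singular-value bound for a $p\times h$ Gaussian matrix. From now on, fix a first round satisfying (14).

**Allocating the budget.** Let $v_1,\dots,v_h$ be right singular vectors of $Y$ restricted to the range of $\Pi$. Put $b_j=Sv_j$, and let $B$ have columns $\bar b_j=b_j/\|b_j\|$. The vectors $Yv_j$ are orthogonal, so (14) gives $\|B^\top B-I\|_{\rm op}=O(\varepsilon)$.

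The scheme maximizes $\widehat\tau x_0+\sum_{j\ge1}\|Yv_j\|x_j$ subject to $x_0\ge0$, $x_1,\dots,x_h\in[0,1]$, and $\sum_{j\ge0}x_j^2\le k$. If $V$ attains (2), then
$$K\le\tau\|V(I-\Pi)\|_F+\sum_{j\ge1}\|b_j\|\,\|Vv_j\|.$$
The numbers $\|V(I-\Pi)\|_F$ and $\|Vv_j\|$ form a feasible allocation. By (14), the chosen allocation therefore satisfies
$$\tau x_0+\sum_{j\ge1}\|b_j\|x_j\ge(1-O(\varepsilon))K.\tag{15}$$

**Second round.** Set $q_0=\lceil mx_0^2+\varepsilon^{-4}\rceil$, and set $q_j=\min\{m,\lceil mx_j^2+\varepsilon^{-4}\rceil\}$ for $j\ge1$.

- For each $j\ge1$, draw an independent uniform $q_j$-dimensional subspace $E_j\subseteq\mathbb R^m$. Query $ev_j^\top$ for every $e$ in a basis of $E_j$.
- Make $q_0$ queries $Z_i(I-\Pi)$, with independent standard Gaussian $Z_i$.

This round takes at most $km+4r\varepsilon^{-4}=(1+O(\varepsilon))km$ queries. The scheme outputs the span update. It remains to exhibit a good element of the span.

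**Alignment of the witness.** Let $u_j$ be the normalized projection of $b_j$ onto $E_j$. By rotational invariance,
$$u_j=c_j\bar b_j+\sqrt{1-c_j^2}\,\xi_j,$$
where $\xi_j$ is a uniform unit vector in $b_j^\perp$, independent of $c_j$. The variable $c_j^2$ has mean $q_j/m$ and variance at most $2q_j/m^2$. Since $q_j\ge\varepsilon^{-4}$,
$$\mathbb E\big|c_j-\sqrt{q_j/m}\big|\le\sqrt2\,\varepsilon^2\sqrt{q_j/m}.$$
Markov's inequality gives $\sum_j\|b_j\|c_j\ge(1-\varepsilon)\sum_j\|b_j\|x_j$ with probability $1-O(\varepsilon)$.

If $\tau x_0\le\varepsilon K$, put $U_0=0$. Otherwise, apply (12) in the space of matrices that vanish on the range of $\Pi$. The last $q_0$ probes span a matrix of the form
$$U_0=\frac{Z(I-\Pi)+(\sqrt T-g)S_0/\tau}{\sqrt m},\qquad\langle S,U_0\rangle=\tau\sqrt{T/m},$$
with $T\sim\chi^2_{q_0}$. With probability $1-O(\varepsilon)$, we have $\sqrt T=(1\pm\varepsilon)\sqrt{q_0}$ and $|g|\le\sqrt{q_0}$. Moreover,
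$$\frac{x_0\|S_0\|_{\rm op}}{\tau}\le\frac{k\|S_0\|_{\rm op}}{\tau x_0}\le\varepsilon,\qquad\sqrt{q_0/m}\le x_0+O(\varepsilon^4).$$
Thus $U_0$ is within $O(\varepsilon)$ of $Z(I-\Pi)/\sqrt m$ in operator norm.

In either case, $W=U_0+\sum_j u_jv_j^\top$ lies in the probe span. On the events above, (15) gives $\langle S,W\rangle\ge(1-O(\varepsilon))K$.

**Norm of the witness.** We can use one standard Gaussian matrix $Z$ for all these variables. Its part $Z(I-\Pi)$ appears in $U_0$, and $\xi_j$ is the normalized component of $Zv_j$ orthogonal to $b_j$.

Put $M=[B,\ Z/\sqrt m]$. The Gaussian singular-value bounds, applied to $Z$ and to its projection onto the columns of $B$, give $\|M^\top M-I\|_{\rm op}=O(\varepsilon)$ with probability $1-O(\varepsilon)$. On this event, uniformly in $j$,
$$\xi_j=(1+O(\varepsilon))\,Zv_j/\sqrt m+O(\varepsilon)\,\bar b_j,$$
where both errors are scalars. These errors act as diagonal matrices, so they contribute $O(\varepsilon)$ in operator norm. Up to that error,
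$$W=M\begin{pmatrix}\sum_j c_je_jv_j^\top\\[2pt] \sum_j\sqrt{1-c_j^2}\,v_jv_j^\top+(I-\Pi)\end{pmatrix},$$
with $I-\Pi$ omitted when $U_0=0$. The right factor is a contraction. Hence $\|W\|_{\rm op}\le1+O(\varepsilon)$.

We have shown that $\Phi\ge(1-O(\varepsilon))K$ with probability $1-O(\varepsilon)$. Equation (4) completes the proof. □

## F Proof of Theorem 4.4

After a right rotation and a rescaling, assume $\Sigma=\mathrm{diag}(s_j)$ with $\sum_js_j^2=1$. Let $S$ have columns $s_ju_j$, where $(u_1,\dots,u_r)$ is a uniform orthonormal frame. Put $d=m-r\ge m/2$.

Fix $j$ and condition on all $u_i$ with $i\ne j$. Let $F$ be their orthogonal complement, which has dimension $d+1$. Let $w$ be the projection of column $j$ of $\widehat S$ onto $F$, and put $c=\langle u_j,w/\|w\|\rangle$.

Take an orthogonal transformation of $F$, extended by the identity on $F^\perp$. Apply it to $u_j$ and to column $j$ of every probe. This preserves the joint law and all answers. It transforms $(u_j,w)$ and fixes the rest of $\widehat S$. Given $\widehat S$ and $c$, the component of $u_j$ orthogonal to $w$ therefore has a uniform direction in the $d$-dimensional space $F\cap w^\perp$.

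Column $j$ of $\bar U$ is a function of $\widehat S$ and has norm at most one. It follows that
$$\mathbb E\langle u_j,\bar Ue_j\rangle^2\le\mathbb Ec^2+1/d.$$

By (12), $w$ is a positive multiple of $au_j+\zeta$, where
$$a=s_j\sqrt T+\langle Ze_j,u_j\rangle-gs_j,\qquad\mathbb Ea^2=qs_j^2+1-s_j^2.$$
Given the frame, $\zeta$ is standard Gaussian in its orthogonal complement and is independent of $a$. For $d\ge3$, this gives $\mathbb Ec^2\le\mathbb Ea^2/(d-2)$. For $d\le2$, use $c^2\le1$. In both cases $\mathbb Ec^2\le3(qs_j^2+1)/d$, so
$$\mathbb E\langle u_j,\bar Ue_j\rangle^2\le\min\{1,(6qs_j^2+8)/m\}.$$
Minkowski's inequality and $\sum_js_j\le\sqrt r$ yield
$$\sqrt{\mathbb E\langle S,\bar U\rangle^2}\le\sqrt6\,\Lambda_{q/m}(\Sigma)+\sqrt{8r/m}.$$
Since $q\ge r$, we have $\Lambda_{q/m}(\Sigma)\ge\min\{1,\sqrt{q/m}\}\ge\sqrt{r/m}$. The right side is thus at most $6\Lambda_{q/m}(\Sigma)$. By (13), some frame satisfies the claimed bound. If $\phi$ commutes with left orthogonal transformations, $\mathcal A$ is the same for every frame. □

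## G Proof of Theorem 4.6

Call $M\in\mathbb R^{m\times r}$ *conformal* if $M^\top M$ is a multiple of $I_r$. Equivalently, $\|M\|_F^2=r\|M\|_{\rm op}^2$.

### G.1 Attainment and the ceiling

Given (10), the update (11) satisfies $\langle S,U\rangle=\sum_iy_i^2=\|U\|_{\rm op}^2$. Haar invariance gives $\mathbb Ey_i^2=\|SQ_i^\top\|_F^2/m=\|S\|_F^2/m$. Therefore $\mathcal G=q/m$.

For an arbitrary scheme, make the probes orthonormal and draw $S$ uniformly from the Frobenius unit sphere. Write
$$N=mr,\qquad d=N-q\ge2,\qquad X_i=P_iS,\qquad t_i=1-\|X_i\|_F^2,$$
and abbreviate $X=X_q$, $t=t_q$, $P=P_q$. We may assume $\mathbb E\|U\|_{\rm op}^2<\infty$, since otherwise $\mathcal G=-\infty$.

Lemma C.1(b) gives $\mathbb E[S\mid\mathcal F_q]=X$ and $\mathbb E\|X\|_F^2=q/N$. Completing a square yields
$$\mathbb E\big[2\langle S,U\rangle-\|U\|_{\rm op}^2\big]=\frac qm-\frac1r\mathbb E\|U-rX\|_F^2-\mathbb E\Big[\|U\|_{\rm op}^2-\frac{\|U\|_F^2}r\Big].$$
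Both subtracted terms are nonnegative, so $\mathcal G\le q/m$.

### G.2 Equality forces a formula

Suppose $\mathcal G=q/m$. Then almost surely $U=rX$ and $X$ is conformal. Consequently $2\langle S,U\rangle-\|U\|_{\rm op}^2=r(1-t)$. The conditional mean of this quantity given $S$ is at least $q/m$, and its overall mean is $q/m$. Hence
$$\mathbb E[t\mid S]=d/N\quad\text{almost surely}.\tag{16}$$
Thus $t$ is uncorrelated with every bounded function of $S$. We choose a function whose covariance with $t$ measures the failure of (10).

Fix a symmetric $r\times r$ matrix $\Theta$ with $\mathrm{tr}\,\Theta=0$ and $\mathrm{tr}\,\Theta^2=r$. Define the self-adjoint operator $\mathcal LM=M\Theta$. It has $\mathrm{tr}\,\mathcal L=0$ and $\mathrm{tr}\,\mathcal L^2=N$. For conformal $M$,
$$\langle M,\mathcal LM\rangle=0,\qquad\|\mathcal LM\|_F=\|M\|_F.$$
Put $h=\langle S,\mathcal LS\rangle^2$ and $b_{ij}=\langle R_i,\mathcal LR_j\rangle$. For $i\le j$, the variable $b_{ij}$ is $\mathcal F_{j-1}$-measurable.

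**Step 1: every partial sum is conformal.** Given $\mathcal F_{i-1}$, the answer $y_i$ has a density. Suppose $X_i=X_{i-1}+y_iR_i$ is almost surely conformal. The traceless part of $X_i^\top X_i$ is a quadratic polynomial in $y_i$, so all three of its coefficients vanish. Therefore $X_{i-1}$ and $R_i$ are conformal, and $\langle R_i,\mathcal LX_{i-1}\rangle=0$. Backward induction gives, for every $i$,
$$b_{ii}=0,\qquad\sum_{j<i}b_{ij}y_j=0,\qquad\|\mathcal LR_i\|_F=1.\tag{17}$$

**Step 2: the posterior mean of $h$.** Given $\mathcal F_q$, write $S=X+\sqrt t\,\xi$, with $\xi$ a uniform unit vector in $\ker P$. Then
$$\langle S,\mathcal LS\rangle=2\sqrt t\,\langle\mathcal LX,\xi\rangle+t\langle\xi,\mathcal L\xi\rangle.$$
Let $\mathcal L_0=(I-P)\mathcal L(I-P)$. By (17),
$$\mathrm{tr}\,\mathcal L_0=0,\qquad\mathrm{tr}\,\mathcal L_0^2=N-2q+2\sum_{i<j}b_{ij}^2,$$
$$\|(I-P)\mathcal LX\|_F^2=1-t-\sum_i\Big(\sum_{j>i}b_{ij}y_j\Big)^2.$$
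Odd moments of $\xi$ vanish, and $\mathbb E\langle\xi,\mathcal L_0\xi\rangle^2=2\,\mathrm{tr}\,\mathcal L_0^2/(d(d+2))$. It follows that
$$\mathbb E[h\mid\mathcal F_q]=\psi(t)+\frac4d\bigg[\frac{t^2}{d+2}\sum_{i<j}b_{ij}^2-t\sum_i\Big(\sum_{j>i}b_{ij}y_j\Big)^2\bigg],\tag{18}$$
where
$$\psi(t)=\frac{4t(1-t)}d+\frac{2(d-q)t^2}{d(d+2)}.$$

**Step 3: the covariance.** Write $D(n)=n(n+2)(n+4)$. Since $t\sim\mathrm{Beta}(d/2,q/2)$,
$$\mathbb E[t\psi(t)]=\frac{4q(d+2)+2(d-q)(d+4)}{D(N)}=\frac dN\cdot\frac2{N+2}=\mathbb Et\;\mathbb Eh.$$
Lemma C.1(b) also gives $\mathbb E[t^2y_j\mid\mathcal F_{j-1}]=0$ and
$$\mathbb E[t^3\mid\mathcal F_{j-1}]=\frac{d(d+2)(d+4)\,t_{j-1}^3}{D(N-j+1)},\qquad\mathbb E[t^2y_j^2\mid\mathcal F_{j-1}]=\frac{d(d+2)\,t_{j-1}^3}{D(N-j+1)}.$$
Multiply (18) by $t$ and take expectations. A cross term containing $y_jy_{j'}$ with $j<j'$ vanishes on conditioning on $\mathcal F_{j'-1}$. The remaining terms give
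$$\mathrm{Cov}(t,h)=8\sum_{i<j}\frac{\mathbb E\big[b_{ij}^2\,t_{j-1}^3\big]}{D(N-j+1)}.$$

The left side is zero by (16), and $t_{j-1}>0$ almost surely. Hence every $b_{ij}$ vanishes almost surely.

Apply this conclusion to a finite basis of the traceless symmetric matrices. Almost surely, each $R_i^\top R_j+R_j^\top R_i$ is then a multiple of $I_r$. Its trace is $2\delta_{ij}$, because the probes are orthonormal. For almost every transcript, the matrices $Q_i=\sqrt r\,R_i$ therefore satisfy (10). □
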